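# Sampled Cuts, Martingales, and Dimension Reduction in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brinkman, Karagiozova and Lee determined how well a series-parallel metric embeds into $L_1$ when every coordinate must be $s$-Lipschitz. We prove the same tradeoff for every excluded-minor graph that has a good $L_1$ embedding.

— If an $n$-vertex weighted graph excludes $K_h$ as a minor and embeds into $L_1$ with distortion $\kappa$, then for every $s\ge1$ it embeds with $s$-Lipschitz coordinates and distortion
$$O_h\Big(\kappa\big(1+\sqrt{\log n/\log 2s}\,\big)\Big).$$

— Combined with the constant-distortion $L_1$ embeddings in two recent preprints of OpenAI, this gives a tight bound, for every $s$, for planar and bounded-treewidth metrics.

— Consequently, these metrics embed into $\ell_1^k$ with the optimal distortion $O(\sqrt{\log n/\log k})$ whenever $\log^2 n\le k\le n$. In particular, for every sufficiently large constant $D$, the worst-case dimension needed for distortion $D$ on planar metrics is $n^{\Theta(1/D^2)}$.

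## 1. INTRODUCTION

An embedding into $L_1$ is a random real-valued function, and one can reduce its dimension by drawing a few samples. This works when no sample is too steep. We study the distortion that must be paid for such control.

We begin with notation. For a finite metric space $(X,d)$, let $c_p(X)$ be its least distortion in $L_p$. For $s\ge1$, let $c_1^{\mathrm{dom}(s)}(X)$ be the least $D$ for which some random map $F:X\to\mathbb R$ satisfies:

1. $F$ is $s$-Lipschitz with probability one.
2. $d(x,y)/D\le \mathbb E|F(x)-F(y)|\le d(x,y)$ for all $x,y\in X$.

The case $s=1$ is due to Matoušek and Rabinovich [13]. Our starting point is the main theorem of Brinkman, Karagiozova and Lee.

**THEOREM 1.1 ([4]).** *Every $n$-point series-parallel metric satisfies $c_1^{\mathrm{dom}(s)}(X)=O(1+\sqrt{\log n/\log 2s})$. This is tight for every $s\ge 1$.*

**Dimension reduction.** The link to dimension, and the matching obstruction, come from Brinkman and Charikar.

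**THEOREM 1.2 ([3]; see [4, Theorem 1.3]).** *If $|X|=n$ and $c_1^{\mathrm{dom}(s)}(X)\le D$, then $X$ embeds into $\ell_1^{O(sD\log n)}$ with distortion $O(D)$. Some $n$-point series-parallel metrics require dimension $n^{\Omega(1/D^2)}$ for distortion $D$ in $\ell_1$.*

**Larger families of graphs.** Taking $s$ large in Theorem 1.1 gives constant distortion in $L_1$. Any extension to a larger family therefore needs that family to embed into $L_1$. Two recent preprints supply such embeddings.

**THEOREM 1.3 ([16, 17]).** *Shortest-path metrics of finite connected planar graphs with positive edge lengths have $c_1=O(1)$. For treewidth at most $w$, they have $c_1=O_w(1)$.*

### 1.1 Results and related work

We show that, once a minor is excluded, embeddability into $L_1$ is the only further requirement. The proof does not use Theorem 1.3.

**THEOREM 1.4.** *For every $h\ge3$ there is a constant $C_h$ with the following property. Let $G$ be a connected $K_h$-minor-free graph on $n$ vertices, with positive edge lengths and its shortest-path metric. Then for every $s\ge1$,*
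$$c_1^{\mathrm{dom}(s)}(G)\le C_h\,c_1(G)\left(1+\sqrt{\frac{\log n}{\log 2s}}\right).$$

Series-parallel graphs have $c_1=O(1)$ [7], so this contains the upper bound of Theorem 1.1. With Theorem 1.3 it gives the following.

**COROLLARY 1.5.** *Let $X$ be a set of $n\ge4$ vertices of a weighted graph that is planar or has treewidth at most $w$. The following hold, with constants depending on $w$ in the second case.*

1. *$c_1^{\mathrm{dom}(s)}(X)=O(1+\sqrt{\log n/\log 2s})$ for every $s\ge1$.*
2. *$X$ embeds into $\ell_1^k$ with distortion $O(\sqrt{\log n/\log k})$ for $\log^2n\le k\le n$.*
3. *$c_p(X)=O(1+\sqrt{(p-1)\log n})$ for $1<p\le2$.*

All three bounds are tight for planar graphs and for each $w\ge2$, because they are tight for series-parallel graphs [3, 4, 12].

**Earlier bounds.** For general $n$-point subsets of $L_1$, dimension $O(n/\varepsilon^2)$ suffices for distortion $1+\varepsilon$ [15]. Andoni, Naor and Neiman obtained dimension $O(n/D)$ for distortion $D$ (see [14]). Planar metrics embed in dimension $O(\log n)$ with distortion $O(\sqrt{\log n})$, by Rao's theorem [18] and Euclidean dimension reduction. Corollary 1.5 determines the tradeoff from polylogarithmic dimension all the way to constant distortion, with no $\log\log n$ loss.

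Question 5 of [4] asks whether dimension $n^{O(1/D^2)}$ suffices for every subset of $L_1$. We obtain this for planar and bounded-treewidth metrics when $D$ exceeds a constant, apart from a $\log^2 n$ floor on the dimension. We do not settle the general question, and we make no claim about running time.

### 1.2 Techniques & proof overview

**A martingale of functions.** We take from [4] the idea of perturbing a height function at every scale while keeping it monotone and unbiased. The stretch of each edge is then a nonnegative martingale. In [4], the series-parallel structure guarantees that coarse perturbations leave room for fine ones. A general planar graph offers no such guarantee: perturbing edge lengths can shorten distances, and these losses can accumulate over the scales.

**Evolving the cuts.** Our main new step is to carry along a measure on cuts whose barycenter is the current function. We sample cuts, add their indicators, perturb the sum, and use its level sets as the new cuts. Two nearby points are rarely separated by more than one sampled cut, so their distance survives in expectation. The losses form a geometric series, however many scales there are.

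**The sampling theorem.** To keep the sum monotone, the perturbation may jump only across sampled cuts. It must also separate distant points after we average over the sample. In Section 4 we show that a constant sampling rate suffices in a minor-free graph. The proof combines the chopping method of Klein, Plotkin and Rao [9] with a leave-one-out argument in the style of Haussler, Littlestone and Warmuth [8]. Averaging over samples to stabilize a predictor is also familiar from learning theory [6].

**Truncation.** For $s\ge\log^{10}n$ we truncate once, at the end. For smaller $s$ we stop the martingale locally, as in [4]. This requires showing that nearby edges crossing the same cut have nearly the same stretch.

## 2. PRELIMINARIES

Graphs are finite and simple, balls are closed, and $\log$ has base 2. We write $A\lesssim B$ for $A=O(B)$, with a subscript $h$ if the constant may depend on $h$.

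We use the following observation twice. Suppose $M_{t+1}=M_t+\varepsilon_tZ_t$, where $\varepsilon_t$ is a uniform sign independent of $Z_t$ and of the past. If $\tau<T$ is a stopping time, then
$$\mathbb E|M_T|\ge \mathbb E|M_{\tau+1}|\ge \mathbb E|Z_\tau|. \tag{1}$$
The first inequality is optional stopping. The second follows from $|a+b|+|a-b|\ge2|b|$.

### 2.1 Cut measures

A *cut measure* $\mu$ is a finite nonnegative measure on the proper nonempty subsets of a vertex set. Put
$$d_\mu(x,y)=\sum_S\mu(S)\,|\mathbf 1_S(x)-\mathbf 1_S(y)|,\qquad F_\mu(x)=\sum_S\mu(S)\mathbf 1_S(x).$$

Fix $G$ as in Theorem 1.4, and write $\kappa=c_1(G)$ and $L=\log n$. Bourgain's theorem [2] gives $\kappa\lesssim L$. The cut representation of $L_1$ metrics gives a cut measure $\mu$ with $d_G/\kappa\le d_\mu\le d_G$. By Carathéodory's theorem, we may assume it is supported on at most $n^2$ cuts.

If an edge of $G$ crosses the cuts $S_1,\dots,S_k$ of the support, replace it by a path of $k$ edges. Extend the cuts to the new vertices so that the $j$th edge crosses $S_j$ and no other cut. We call $S_j$ the *type* of this edge. Orient the edge into $S_j$, and give it length $\ell(e)=\mu(S_j)$.

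The resulting graph $H$ is $K_h$-minor-free and has $m\le n^4$ arcs. The support of $\mu$ has at most $m$ cuts. The undirected path metric $\rho$ of $H$ satisfies
$$d_G/\kappa\le d_\mu\le\rho\le d_G\quad\text{on }V(G). \tag{2}$$

For an arc $e$ from $e^-$ to $e^+$, write $\Delta F(e)=F(e^+)-F(e^-)$. Call a cut *closed* if no arc leaves it. All cuts of $\mu$ are closed. For any measure $\nu$ on closed cuts, $\Delta F_\nu(e)=d_\nu(e^-,e^+)$.

### 2.2 Partitions and samples

The next two statements are proved in Section 4. They hold for every $K_h$-minor-free graph $H$, and orientations play no role in them.

Given a pseudometric $\delta$ on $V(H)$, call a vertex set *small* if it is connected in $H$ and has $\delta$-diameter at most 1.

**LEMMA 2.1 (Partition).** *There is $W=W(h)$ such that, for every pseudometric $\delta$, there is a random partition of $V(H)$ into parts of $\delta$-diameter at most $W$ with the following property. For each $x$, with probability at least $39/40$, the part of $x$ contains every small set that contains $x$.*

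A *Poisson sample* of intensity $\nu$ is a multiset containing each cut $S$ an independent Poisson$(\nu(S))$ number of times. Members of a multiset $\Lambda$ are always counted with multiplicity.

Consider the vertices separated from $x$ by at most one member of $\Lambda$. Let $Q_\Lambda(x)$ be the component of $x$ in the subgraph they induce. Write $x\sim_\Lambda y$ if $y\in Q_\Lambda(x)$ and no member of $\Lambda$ separates $x$ from $y$. This is an equivalence relation.

**THEOREM 2.2 (Sampling theorem).** *There is an integer $K=K(h)\ge1$ such that the following holds. Let $\nu$ be a cut measure on $V(H)$, let $r>0$, and put $\eta=r/K$. There is a random family of functions $g_\Lambda:V(H)\to\{0,1\}$, indexed by finite multisets of cuts, such that:*

1. *Each $g_\Lambda$ is constant on the classes of $\sim_\Lambda$.*
2. *With the family held fixed, let $f=\mathbb E_\Lambda g_\Lambda$, where $\Lambda$ is a Poisson sample of intensity $\nu/\eta$. Then $\mathbb E|f(x)-f(y)|\ge1/5$ whenever $d_\nu(x,y)\ge r$.*

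The endpoints of an edge $uv$ are equivalent unless a sampled cut separates them. Hence, with probability one,
$$\eta\,|f(u)-f(v)|\le\min\{\eta,\ d_\nu(u,v)\}. \tag{3}$$

## 3. EMBEDDINGS

This section proves Theorem 1.4. We first derive its consequences.

**PROOF OF COROLLARY 1.5.** Every weighted graph with $n$ terminals has a weighted minor on $O(n^4)$ vertices that preserves all terminal distances [10]. Apply Theorems 1.3 and 1.4 to this minor to obtain part 1.

For part 2, we may assume $n$ is large. Take $s=k^{1/5}$ in part 1. Theorem 1.2 gives the stated distortion in dimension $O(k^{1/5}\log^{3/2}n)\le k$.

For part 3, follow [4]: take $s=2^{1/(p-1)}$ and use $\|Z\|_1\le\|Z\|_p\le\|Z\|_1^{1/p}\|Z\|_\infty^{1-1/p}$. ∎

In proving Theorem 1.4 we may assume that $n$ is large in terms of $h$, since the distance to a uniformly random vertex gives $c_1^{\mathrm{dom}(1)}(G)\le n$. We may also assume $s\ge2$, since halving the map for $s=2$ handles smaller $s$.

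Let $r_0$ be the total mass of $\mu$, and set
$$r_t=2^{-t}r_0,\qquad \eta_t=r_t/K,\qquad \alpha=\min\Big\{\tfrac14,\ c\sqrt{\log s/L}\Big\},$$
where $c>0$ is a small absolute constant. Sections 3.1–3.3 treat $s\ge L^{10}$. Sections 3.4 and 3.5 treat the remaining range.

### 3.1 Large $s$: Basic construction

We define random measures $\mu_0=\mu,\mu_1,\dots,\mu_T$ on closed cuts, where $T$ is sufficiently large. Write $F_t=F_{\mu_t}$, $d_t=d_{\mu_t}$ and $\ell_t(e)=\Delta F_t(e)$.

Given $\mu_t$, let $\bar\mu_t$ be its restriction to the cuts that cross no arc with $\ell_t(e)<r_t/m$. The omitted mass is at most $r_t$. Apply Theorem 2.2 to $\bar\mu_t$ and $r_t$, obtaining $(g_\Lambda)$ and $f_t$. Choose an independent uniform sign $\varepsilon_t$, and put
$$N_\Lambda=\sum_{S\in\Lambda}\mathbf 1_S,\qquad \Psi_\Lambda=N_\Lambda+\varepsilon_tg_\Lambda .$$

The integer-valued function $\Psi_\Lambda$ is nondecreasing along every arc. Indeed, if no member of $\Lambda$ crosses the arc, both summands are constant on it. Otherwise $N_\Lambda$ increases by at least 1, while $g_\Lambda$ changes by at most 1. So the level sets $\{\Psi_\Lambda\ge j\}$ are closed.

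For each proper nonempty set $S$, define
$$\nu_t(S)=\eta_t\,\mathbb E_\Lambda\,\#\{j\in\mathbb Z:\{\Psi_\Lambda\ge j\}=S\}.$$
Here $\Lambda$ has intensity $\bar\mu_t/\eta_t$, and $(g_\Lambda)$ and $\varepsilon_t$ are held fixed. Finally, set
$$\mu_{t+1}=\mu_t-\alpha\bar\mu_t+\alpha\nu_t .$$

### 3.2 Large $s$: Analysis

Let $\mathbb E_t$ denote expectation conditioned on the steps before step $t$.

**LEMMA 3.1 (One step).** *Up to an additive constant, $F_{t+1}=F_t+\alpha\eta_t\varepsilon_tf_t$. Moreover, for any fixed pair of vertices,*
$$(1-\alpha)d_t\le d_{t+1}\le d_t+\alpha\eta_t,\qquad \mathbb E_t\,d_{t+1}\ge d_t-\alpha d_t^2/\eta_t .$$

**PROOF.** Summing over level sets gives
$$F_{\nu_t}(x)-F_{\nu_t}(y)=\eta_t\mathbb E_\Lambda[\Psi_\Lambda(x)-\Psi_\Lambda(y)],$$
$$d_{\nu_t}(x,y)=\eta_t\mathbb E_\Lambda|\Psi_\Lambda(x)-\Psi_\Lambda(y)|.$$
Since $\eta_t\mathbb E_\Lambda N_\Lambda=F_{\bar\mu_t}$, the formula for $F_{t+1}$ follows.

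Put $\bar d=d_{\bar\mu_t}(x,y)\le d_t$. The number of sampled cuts separating $x$ and $y$ is Poisson with mean $\bar d/\eta_t$. Thus $0\le d_{\nu_t}\le\bar d+\eta_t$, which gives the two pointwise bounds.

If exactly one sampled cut separates the pair, then $|N_\Lambda(x)-N_\Lambda(y)|=1$. Averaging first over the sign, we obtain
$$\mathbb E_t\,d_{\nu_t}\ge\eta_t\mathbb E_\Lambda|N_\Lambda(x)-N_\Lambda(y)|\ge\bar d\,e^{-\bar d/\eta_t}\ge\bar d-d_t^2/\eta_t .$$
This proves the last claim. ∎

**LEMMA 3.2 (Arc distribution).** *Every arc satisfies $\ell_T(e)\ge0$, $\mathbb E\,\ell_T(e)=\ell(e)$ and $\mathbb E\,\ell_T(e)^2\le\sqrt s\,\ell(e)^2$.*

**PROOF.** By Lemma 3.1, $\ell_t=\ell_t(e)$ is a positive martingale. By (3), $|\ell_{t+1}-\ell_t|\le\alpha\theta_t\ell_t$, where
$$\theta_t=\mathbf 1_{\{\ell_t\ge r_t/m\}}\min\{1,r_t/\ell_t\}.$$
Hence $\ell_t^2\exp(-\alpha^2\sum_{j<t}\theta_j^2)$ is a supermartingale.

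The ratio $\ell_t/r_t$ grows by a factor of at least $2(1-\alpha)\ge3/2$ at each step. So $\sum_t\theta_t^2\lesssim 1+\log m\lesssim L$ with probability one. Therefore $\mathbb E\ell_T^2\le \exp(O(\alpha^2L))\,\ell(e)^2$, and it remains to choose $c$ small. ∎

**LEMMA 3.3 (Lower bound).** *For distinct $x,y\in V(G)$, we have $\mathbb E|F_T(x)-F_T(y)|\gtrsim_h\alpha\,d_\mu(x,y)$.*

**PROOF.** Let $\tau$ be the first time at which $d_t=d_t(x,y)\ge2r_t$. Since $d_0\le r_0$, we have $\tau\ge1$. The ratio $d_t/r_t$ grows by a factor of at least $3/2$ per step, so we can fix $T$ with $\tau<T$ for all pairs. Lemma 3.1 also gives
$$d_\tau\le 2r_{\tau-1}+\alpha\eta_{\tau-1}\le6r_\tau .$$

The quantity $d_t^2/r_t$ grows by a factor of at least $2(1-\alpha)^2\ge9/8$ per step. Therefore
$$\sum_{t<\tau}d_t^2/r_t\le8d_\tau^2/r_\tau\le288\,r_\tau .$$
By Lemma 3.1, $d_t+\alpha K\sum_{j<t}d_j^2/r_j$ is a submartingale. Optional stopping yields
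$$d_\mu(x,y)\le(6+72K)\,\mathbb E r_\tau .$$

At time $\tau$ we have $d_{\bar\mu_\tau}(x,y)\ge d_\tau-r_\tau\ge r_\tau$. Theorem 2.2 and (1) now give $\mathbb E|F_T(x)-F_T(y)|\ge\alpha\,\mathbb E r_\tau/(5K)$. ∎

### 3.3 Large $s$: Truncation

The next lemma adapts the classical method of Lipschitz truncation by maximal functions.

**LEMMA 3.4.** *Let $(X,d)$ have $n\ge2$ points, and let $\xi:X\to\mathbb R$ be random with $\|\xi(x)-\xi(y)\|_2\le A\,d(x,y)$ for all $x,y$. For every $\epsilon>0$ there is a random $F$, with Lipschitz constant $O(A^2\log^3n/\epsilon)$, such that*
$$\mathbb E\big|(F(x)-F(y))-(\xi(x)-\xi(y))\big|\le\epsilon\,d(x,y)\quad\text{for all }x,y.$$

**PROOF.** Fix $\lambda>0$. Call $z$ *steep for $x$* if $|\xi(x)-\xi(z)|>\lambda d(x,z)$. Call $x$ *good* if
$$\sum_{z\text{ steep for }x}\frac1{|B(x,d(x,z))|}<\frac14 .$$
The same sum over all $z$ is at most $1+\ln n$. By Markov's inequality, $x$ fails to be good with probability at most $\pi=4(1+\ln n)A^2/\lambda^2$.

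Let $x,y$ be good, and put $d=d(x,y)$. There is a radius $R=O(d\log n)$ with $|B(x,R+2d)|\le2|B(x,R)|$, since otherwise the balls would outgrow $X$. For $z\in B(x,R)$, both $B(x,d(x,z))$ and $B(y,d(y,z))$ lie in $B(x,R+2d)$. So fewer than half the points of $B(x,R)$ are steep for $x$, and fewer than half are steep for $y$. A point that is steep for neither gives
$$|\xi(x)-\xi(y)|\le\lambda(2R+d)\lesssim\lambda d\log n .$$

Let $F$ extend $\xi$ from the good points to $X$ with the same Lipschitz constant, using McShane's extension. If there are no good points, take $F=0$. The error for a pair vanishes when both of its points are good. By Cauchy–Schwarz, the expected error is therefore
$$\lesssim(\pi\lambda\log n+A\sqrt\pi)\,d(x,y)\lesssim A^2\lambda^{-1}\log^2n\cdot d(x,y).$$
Take $\lambda$ to be a large constant times $A^2\log^2n/\epsilon$. ∎

Let $\xi$ be the restriction of $F_T$ to $V(G)$. Sum Lemma 3.2 along shortest paths, and use (2) and Lemma 3.3. This gives
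$$\beta\,d_G(x,y)\le\|\xi(x)-\xi(y)\|_1\le d_G(x,y),\qquad\|\xi(x)-\xi(y)\|_2\le s^{1/4}d_G(x,y),$$
with $\beta\gtrsim_h\alpha/\kappa\gtrsim L^{-3/2}$.

Apply Lemma 3.4 with $\epsilon=\beta/2$. The resulting map $F$ has Lipschitz constant $O_h(\sqrt s\,L^{9/2})$. This is at most $s$ when $s\ge L^{10}$ and $n$ is large. So $F/2$ proves Theorem 1.4 in this range.

### 3.4 Small $s$: Basic construction

Now suppose $2\le s\le L^{10}$. Here $o(1)$ refers to $n\to\infty$ with $h$ fixed, uniformly in $G$ and $s$. We have $\alpha\gtrsim L^{-1/2}$ and $\alpha\log L=o(1)$.

In this range we keep the original cuts and reweight them locally. Start from $F_0=F_\mu$, and let $p_t(e)=\Delta F_t(e)/\ell(e)$ be the *stretch* of $e$. Thus $p_0(e)=1$. Put $R_t=L^3r_t$.

An arc and its type are *short* at time $t$ if $\ell(e)<r_t/(ms)$. Let $\rho_t$ be the path pseudometric obtained by giving short arcs length zero. Then $\rho-r_t\le\rho_t\le\rho$.

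Step $t$ is as follows.

1. Draw a partition from Lemma 2.1 with $\delta=\rho/R_t$. For each part $P$, let
$$\chi_P(x)=\min\{1,\ 4\rho_t(x,V(H)\setminus P)/R_t\}.$$
This function vanishes outside $P$. If $P=V(H)$, it is identically 1.

2. For each part $P$ and type $S$, consider the arcs of type $S$ with tail in $P$. Suppose $S$ is not short, there is at least one such arc, and all of them have stretch in $[1/100,4s]$. Then let $q_P(S)$ be their least stretch. In every other case let $q_P(S)=0$.

3. Apply Theorem 2.2 to $\mu_P(S)=q_P(S)\mu(S)$ at scale $r_t$, obtaining $f_P$. With an independent uniform sign $\varepsilon_t$, set
$$u_t=\sum_P\chi_Pf_P,\qquad F_{t+1}=F_t+\alpha\eta_t\varepsilon_tu_t .$$

Note that $0\le u_t\le1$. We stop at a time $T$ with $r_T<d_\mu(x,y)/100$ for all distinct $x,y\in V(G)$.

### 3.5 Small $s$: Analysis

Write $p_{t+1}(e)-p_t(e)=\varepsilon_t(a_t(e)+b_t(e))$, where
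$$a_t(e)=\frac{\alpha\eta_t}{\ell(e)}\sum_P\chi_P(e^-)\Delta f_P(e),\qquad b_t(e)=\frac{\alpha\eta_t}{\ell(e)}\sum_Pf_P(e^+)\Delta\chi_P(e).$$

**LEMMA 3.5 (Bounded stretch).** *For every arc, $p_t$ is a martingale with*
$$\tfrac1{200}\le p_t\le5s,\qquad|p_{t+1}-p_t|\le2\alpha p_t,\qquad\mathbb E\,p_T^2\le s .$$
*Moreover, $\sum_t|b_t|=O(L^{-2})$.*

**PROOF.** Both $a_t$ and $b_t$ vanish while $e$ is short. At most two parts contribute to $b_t$, so
$$|b_t|\le\min\{8L^{-3},\ 2r_t/\ell(e)\}.$$
There are $O(L)$ times with $\ell(e)L^{-3}\le r_t\le ms\,\ell(e)$, and the later terms form a geometric series. This bounds $\sum_t|b_t|$.

The term $a_t$ vanishes unless $p_t\in[1/100,4s]$, and in that case (3) gives $|a_t|\le\alpha p_t$. Consider the last time before $t$ at which the stretch lay in this interval. Since then it has changed by one factor in $[1-\alpha,1+\alpha]$ and by an additive $O(L^{-2})$. Hence $1/200\le p_t\le5s$.

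It follows that $|b_t|\le\alpha p_t$ for large $n$, which gives the increment bound.

We also have $|p_{t+1}-p_t|\le\alpha r_t/\ell(e)$. So the relative increment is zero while $e$ is short, and at most $\alpha\min\{2,200r_t/\ell(e)\}$ afterwards. The squares of these bounds sum to $O(\alpha^2L)$. Thus $\mathbb E p_T^2\le\exp(O(\alpha^2L))\le s$. ∎

**LEMMA 3.6 (Coherence).** *Suppose $e,e'$ have the same type and their tails are within $\rho$-distance $WR_t$. Then $p_t(e)/2\le p_t(e')\le2p_t(e)$.*

**PROOF.** Let $S$ be the common type, and put $\lambda=WR_t+2\ell(e)$. Let $\Gamma$ consist of the two arcs and a shortest path between their tails. Its total length is at most $\lambda$. We divide the steps $j<t$ into three consecutive ranges.

*Early steps: $r_j>\lambda L^{25}$.* Consider a part $P$ from step $j$ and the sample $\Lambda$ that defines $f_P$. If $S\notin\Lambda$, then $\Delta g_\Lambda$ vanishes on both arcs. If $S$ occurs once and no other member of $\Lambda$ crosses $\Gamma$, then the two tails are $\sim_\Lambda$-equivalent, and so are the two heads. In both cases $\Delta g_\Lambda(e)=\Delta g_\Lambda(e')$.

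In the remaining case, $\Lambda$ contains a copy of $S$ and a further member that crosses $\Gamma$. Since $\mu_P\le4s\mu$, the expected number of such pairs is at most $(4s\ell(e)/\eta_j)(4s\lambda/\eta_j)$. Therefore
$$\frac{\eta_j}{\ell(e)}\,|\Delta f_P(e)-\Delta f_P(e')|\le\frac{32s^2\lambda}{\eta_j}.$$

Each $\chi_P$ differs by at most $4\lambda/R_j$ between the two tails, and at most two of these functions are nonzero there. Also $\eta_j|\Delta f_P(e')|\le4s\ell(e)$ by (3). Together these give $|a_j(e)-a_j(e')|\lesssim_h s^2\lambda/r_j$.

The sum of this bound over the early steps is $O_h(L^{-5})$. Including the terms $b_j$, the two stretches differ by $o(1)$ at the end of this range.

*Middle steps: $\lambda L^{-4}\le r_j\le\lambda L^{25}$.* There are $O(\log L)$ of these. By Lemma 3.5, together they multiply each stretch by $\exp(\pm O(\alpha\log L))=1+o(1)$.

*Late steps: $r_j<\lambda L^{-4}$.* If there is such a step $j<t$, then $\lambda>LR_t\ge2WR_t$, so $\ell(e)\ge\lambda/4$. Step $j$ then changes each stretch by at most $4r_j/\lambda$. The total change is $O(L^{-4})$.

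All stretches are at least $1/200$, so $p_t(e')/p_t(e)=1+o(1)$. ∎

**LEMMA 3.7 (Lower bound).** *For distinct $x,y\in V(G)$, we have $\mathbb E|F_T(x)-F_T(y)|\gtrsim_h\alpha\,d_\mu(x,y)$.*

**PROOF.** Put $d=d_\mu(x,y)$ and fix a $\rho$-shortest path from $x$ to $y$. For each cut $S$ of $\mu$ that separates the pair, choose an arc $e_S$ of type $S$ on this path. Call $S$ *alive* at time $t$ if $p_j(e_S)\in[1/50,2s]$ for all $j\le t$. Then
$$Y_t=\sum_{S\text{ alive at time }t}\mu(S)\,p_t(e_S)$$
is a supermartingale with $Y_0=d$.

Stop $p_t(e_S)$ when it first leaves $[1/50,2s]$. Optional stopping gives
$$1\le\mathbb E[p_T(e_S);\,S\text{ alive at time }T]+\frac1{50}+\frac{\mathbb E\,p_T(e_S)^2}{2s}.$$
By Lemma 3.5, it follows that $\mathbb E Y_T\ge d/3$.

Let $\tau$ be the first time at which $Y_t\ge4r_t$ or $r_t\le d/24$. Let $\mathcal E$ be the event $Y_\tau\ge4r_\tau$. We have
$$1\le\tau<T,\qquad r_\tau>d/48,\qquad Y_\tau\le2Y_{\tau-1}\le16r_\tau .$$
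Outside $\mathcal E$ we have $Y_\tau\le d/6$. Since $\mathbb E Y_\tau\ge\mathbb E Y_T\ge d/3$, we obtain
$$\mathbb E[r_\tau;\mathcal E]\ge d/96. \tag{4}$$

Condition on the steps before $\tau$, and suppose $\mathcal E$ holds. By (2), $\rho(x,y)\le48\kappa r_\tau\le R_\tau/8$. With probability at least $39/40$, the part $P$ of $x$ at step $\tau$ contains the small set $B_\rho(x,R_\tau/2)$. In that case $P$ contains our path, and $\chi_P(x)=\chi_P(y)=1$.

By Lemma 3.6, every alive cut that is not short has $q_P(S)\ge p_\tau(e_S)/2$. Short cuts contribute at most $m\cdot\frac{r_\tau}{ms}\cdot2s=2r_\tau$ to $Y_\tau$. Hence
$$d_{\mu_P}(x,y)\ge(Y_\tau-2r_\tau)/2\ge r_\tau .$$
By Theorem 2.2, the conditional expectation of $|u_\tau(x)-u_\tau(y)|$ is at least $\frac{39}{40}\cdot\frac15$. Now apply (1) and (4). ∎

By Lemma 3.5 and (2), $F_T$ is $5s$-Lipschitz on $G$, and $\mathbb E|F_T(x)-F_T(y)|\le d_G(x,y)$. Lemma 3.7 shows that $F_T/5$ has distortion $O_h(\kappa/\alpha)$. This completes the proof of Theorem 1.4, given the two statements of Section 2.2.

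## 4. THE SAMPLING THEOREM

### 4.1 The partition lemma

Lemma 2.1 is essentially a padded decomposition for the intersection graph of the small sets. Decompositions of such region intersection graphs are studied in [1, 5, 11]. For completeness, we prove the form we need by running the argument of Klein, Plotkin and Rao [9] inside $H$.

**PROOF OF LEMMA 2.1.** Delete every edge whose endpoints are at $\delta$-distance greater than 1. Small sets remain connected. Put $\omega=80h$, and take the components as the initial pieces.

Perform $h$ rounds of the following operation. In each piece $P$, choose a root. The *level* of $v\in P$ is the least number of small paths in $P$ that concatenate to a walk from the root to $v$. Group the levels into bands of $\omega$ consecutive integers, with a uniformly random shift. The components of the bands are the new pieces.

The union of the small sets containing $x$ is connected. If it lies in one piece, its levels are within 1 of the level of $x$. So each round splits it with probability at most $2/\omega$, and the total probability is at most $1/40$.

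It remains to bound the diameter. We first construct *descents*. Let $v$ have level $k\ge1$, and take the last small path of an optimal walk to $v$. All its vertices have level $k-1$ or $k$. Follow it from $v$ to the first vertex of level $k-1$, and repeat. This gives a path to the root along which levels never increase, and which uses one small path per level.

Suppose a final piece has $\delta$-diameter greater than $W=h(20h\omega+1)$. Let $P_1\supseteq\dots\supseteq P_{h+1}$ be the successive pieces containing it, and let $\lambda_i$ be the level function of $P_i$. Then $P_{i+1}$ is a component of a band $\{t_i\le\lambda_i<t_i+\omega\}$. The piece $P_{h+1}$ is connected by edges of $\delta$-length at most 1. It therefore contains vertices $v_1,\dots,v_h$ at pairwise $\delta$-distance at least $20h\omega$.

Put $v_j^{h+1}=v_j$. For $i=h,\dots,1$, make the following definitions.

- $T_{ij}$ is the part of a descent from $v_j^{i+1}$ in $P_i$ on which $\lambda_i\ge t_i-4\omega$.
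- $v_j^i$ is a vertex of $T_{ij}$ with $\lambda_i=t_i-2\omega$.
- $A_i=\{v\in P_i:\lambda_i(v)<t_i-4\omega\}$.

Every vertex of $T_{ij}$ is within $\delta$-distance $5\omega$ of $v_j^{i+1}$. Inductively, $\delta(v_1^{i+1},v_2^{i+1})\ge10h\omega$. Both of these vertices are within distance $t_i+\omega$ of the root of $P_i$. So $t_i>4\omega$, and the definitions make sense.

The sets $B_j=\bigcup_iT_{ij}$ are connected. They are pairwise disjoint, because $B_j$ lies within distance $5h\omega$ of $v_j$. The sets $A_i$ are connected through descents. They are pairwise disjoint, because $A_i$ avoids $P_{i+1}$. Each $B_j$ is adjacent to each $A_i$, by the next edge of the descent.

We check that $T_{ij}$ avoids every $A_k$.

- For $k=i$, this follows from the levels.
- For $k<i$, it holds because $T_{ij}\subseteq P_{k+1}$.
- For $k>i$, only $T_{ij}\cap P_{i+1}$ matters. This is the initial segment on which $\lambda_i\ge t_i$. It consists of at most $\omega$ small paths inside $P_{i+1}$, starting at $v_j^{i+1}$. On it we therefore have $t_{i+1}-3\omega\le\lambda_{i+1}\le t_{i+1}-\omega$. So it avoids $A_{i+1}$ and $P_{i+2}$, and hence avoids $A_k$.

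We have found a $K_{h,h}$ minor, and thus a $K_h$ minor. This contradiction proves the diameter bound. ∎

### 4.2 Leaving one sample out

**PROOF OF THEOREM 2.2.** Put $K=120W$. Let $\Lambda_0,\dots,\Lambda_K$ be independent Poisson samples of intensity $\nu/r$. Say that a sample separates two vertices if one of its members does. Define the pseudometric
$$\delta(x,y)=\tfrac13\,\#\{a:\Lambda_a\text{ separates }x\text{ and }y\}.$$
Draw a partition from Lemma 2.1, and choose a representative vertex in each part.

Let $\Lambda_{-a}$ be the multiset union of all the samples except $\Lambda_a$. Two vertices of $Q_{\Lambda_{-a}}(x)$ are separated by at most two members of $\Lambda_{-a}$, and possibly by $\Lambda_a$. So $Q_{\Lambda_{-a}}(x)$ is small.

For each $a$, choose one vertex in every class of $\sim_{\Lambda_{-a}}$. Let $c_a$ map the whole class to the representative of the part containing that vertex.

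Fix $x$. With probability at least $39/40$, all the sets $Q_{\Lambda_{-a}}(x)$ lie in the part of $x$. In that case all the vertices $c_a(x)$ equal the representative of this part, and at most $3W$ of the samples separate it from $x$. Hence, for an independent uniform index $a$,
$$\Pr[\Lambda_a\text{ separates }x\text{ and }c_a(x)]\le\frac1{40}+\frac{3W}{K+1}\le\frac1{20}. \tag{5}$$

The samples $\Pi=\Lambda_a$ and $\Lambda=\Lambda_{-a}$ are independent, with intensities $\nu/r$ and $\nu/\eta$. We now define the random family.

1. Draw $\Pi$.
2. For every possible value of $\Lambda$, draw a map $c_\Lambda$ from the conditional law of $c_a$ given $(\Pi,\Lambda)$.
3. Partition the vertices into the classes that $\Pi$ does not separate. Give each class an independent uniform bit, and let $\sigma(x)$ be the bit of the class of $x$.
4. Put $g_\Lambda=\sigma\circ c_\Lambda$. For multisets of probability zero, put $g_\Lambda=0$.

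Each $g_\Lambda$ is constant on the classes of $\sim_\Lambda$. By (5), $\mathbb E|f(x)-\sigma(x)|\le1/20$ for every $x$.

If $d_\nu(x,y)\ge r$, then $\Pi$ separates $x$ and $y$ with probability at least $1-e^{-1}$. Therefore
$$\mathbb E|f(x)-f(y)|\ge\frac{1-e^{-1}}2-\frac1{10}>\frac15 .\qquad∎$$
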